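\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\At}{\mathsf{At}^{\Gamma}}
\newcommand{\GS}{\mathsf{GS}^{\Gamma}}
\newcommand{\Ea}{\mathsf{E}_{\alpha}}
\newcommand{\del}{\Delta_{\alpha p}}
\newcommand{\eqv}{\mathsf{equiv}^{\Gamma}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\title{A Short Proof that Derivatives Decide KAT\\ and Propositional Hoare Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kleene algebra with tests (KAT) expresses program equivalence and partial
correctness by equations. Almeida, Broda and Moreira gave a procedure, based
on partial derivatives, that decides whether an equation follows from the KAT
axioms and finitely many assumptions, each a Hoare triple about a primitive
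action or an implication between tests. Their proof rests on the completeness
of Kleene algebra, its transfer to KAT, and the elimination of hypotheses. We
prove the same theorem from the axioms, using none of these three results. To
derive $e\le f$, we attach an element of the algebra to each derivative of $f$
and then argue by induction on $e$. The argument uses both of the standard
star induction rules.
\end{abstract}

\section{Introduction}

Kleene algebra with tests (KAT)~\cite{Kozen97} adds Boolean tests to Kleene
algebra (KA). In it, reasoning in propositional Hoare logic becomes the
derivation of an equation from assumptions~\cite{Kozen00}. Almeida, Broda and
Moreira~\cite{ABM} consider a finite set $\Gamma$ of assumptions
$bp\overline{b'}=0$ and $c\le c'$, where $p$ is a primitive action and
$b,b',c,c'$ are tests. Their main result is that a procedure $\eqv$, which
compares the partial derivatives of two expressions $e$ and $f$, terminates,
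and that three conditions are equivalent: the procedure accepts; $e$ and $f$
denote the same guarded strings modulo $\Gamma$; and
$\mathsf{KAT},\Gamma\vdash e=f$ (see \cite[Propositions 4--7 and
Section~6.2]{ABM}). The case $\Gamma=\emptyset$ is their procedure for plain
KAT.

The difficult step leads from guarded strings to derivability. In~\cite{ABM}
it is obtained by citation, and behind it lie three theorems. The assumptions
are eliminated by adding a term to both sides~\cite{Cohen,KS,Kozen00}. The
tests are removed by the normal form of Kozen and Smith~\cite{KS}. Finally,
Kozen's completeness theorem for KA~\cite{Kozen94} is applied. Later work has
improved the separate stages. Pous~\cite{Pous} shortens the proof for KA, still
using matrices and determinisation inside the algebra, and keeps the normal
form. Pous, Rot and Wagemaker~\cite{PRW} replace the normal form by a
composition of reductions to KA. Other proofs for KA itself are due to Kozen
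and Silva~\cite{KSilva}, to Das, Doumane and Pous~\cite{DDP}, and to
Kapp\'e~\cite{Kappe}.

Here we replace all three stages by Lemma~\ref{lem:closure} and
Proposition~\ref{prop:complete}, which together take about a page. Their only
other ingredients are the two facts about derivatives that also justify the
procedure. The closest earlier argument is Kapp\'e's, which builds on work of
Palka~\cite{Palka}. We owe to it the plan of bounding an expression by a
finite sum of elements obtained by solving an automaton. There the elements are
indexed by a transition monoid and must respect its multiplication. Ours are
indexed by the derivatives of one expression and need only respect the
appending of one letter. The right induction rule does the rest, and tests and
assumptions affect only the base cases of the induction. The proofs
in~\cite{KSilva,DDP,Kappe} also show that one induction rule suffices for KA.
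We do not recover that refinement, and it is not needed, since both rules are
axioms in~\cite{ABM}.

\section{Preliminaries}

We follow the definitions of~\cite{ABM}, with the assumptions present from the
start.

\subsection{Kleene Algebra with Tests}

A \emph{Kleene algebra} is an idempotent semiring, ordered by $x\le y$ iff
$x+y=y$, with an operation ${}^*$ satisfying $1+xx^*\le x^*$, $1+x^*x\le x^*$
and the left and right induction rules
\begin{align}
xy\le y\ &\rightarrow\ x^*y\le y, \tag{L}\label{L}\\
yx\le y\ &\rightarrow\ yx^*\le y. \tag{R}\label{R}
\end{align}
(By monotonicity of the product, these are equivalent to the forms
$z+xy\le y\rightarrow x^*z\le y$ and $z+yx\le y\rightarrow zx^*\le y$.) A
\emph{KAT} is a Kleene algebra with a subsemiring of \emph{tests} that is a
Boolean algebra under $+$, $\cdot$ and a complement $b\mapsto\overline b$.

Fix finite sets $\Sigma$ of actions and $T=\{t_1,\dots,t_l\}$ of primitive
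tests. Boolean expressions and KAT expressions are given by
\[
b::=0\mid 1\mid t\in T\mid\overline b\mid b+b\mid bb,
\qquad
e::=p\in\Sigma\mid b\mid e+e\mid ee\mid e^*.
\]
An \emph{atom} is a product $\alpha=b_1\cdots b_l$ with
$b_i\in\{t_i,\overline{t_i}\}$. We view it as a truth assignment and write
$\alpha\models b$ if it satisfies $b$. In any KAT, distinct atoms have product
$0$, and $b$ is the sum of the atoms that satisfy it. Thus $\alpha b=\alpha$
if $\alpha\models b$, and $\alpha b=0$ otherwise.

\subsection{Assumptions and Guarded Strings}

Throughout, $\Gamma$ is a finite, possibly empty, set of assumptions
$bp\overline{b'}=0$ and $c\le c'$, with $p\in\Sigma$ and $b,b',c,c'$ Boolean.
A \emph{model} is a KAT with an interpretation of $\Sigma$ and $T$ that
satisfies $\Gamma$. Expressions modulo derivable equality form a model, so
$\mathsf{KAT},\Gamma\vdash e=f$ iff $e=f$ holds in every model. When we compute
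in a model, an expression stands for its value and a finite set of expressions
for its sum.

Let $\At$ be the set of atoms that satisfy $\overline c+c'$ for every
$(c\le c')\in\Gamma$. From now on $\alpha$ and $\beta$ range over $\At$. Put
\[
c_{\alpha p}=\prod\{\,b'\mid (bp\overline{b'}=0)\in\Gamma,\ \alpha\models b\,\},
\]
the empty product being $1$. In every model,
\begin{equation}\label{eq:basic}
b=\sum_{\alpha\models b}\alpha,\qquad
1=\sum_\alpha\alpha,\qquad
\alpha p=\alpha p\,c_{\alpha p}.
\end{equation}
Indeed, an atom outside $\At$ lies below some $c\overline{c'}=0$. Also, each
factor $b'$ of $c_{\alpha p}$ satisfies $\alpha p\overline{b'}=0$, and hence
$\alpha p=\alpha pb'$.

Let $W=(\At\cdot\Sigma)^*$, with empty word $\varepsilon$. A \emph{guarded
string modulo $\Gamma$} is a string
$\alpha_0p_1\alpha_1\cdots p_n\alpha_n\in W\cdot\At$ such that
$\alpha_i\models c_{\alpha_{i-1}p_i}$ for $1\le i\le n$. For sets $L,M$ of such
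strings, let
\[
L\diamond M=\{\,w\alpha y\mid w\alpha\in L,\ \alpha y\in M\,\}.
\]
This product is associative, has unit $\At$, and distributes over arbitrary
unions. So these sets form a KAT, with union as sum,
$L^*=\bigcup_{n\ge0}L^n$, and the subsets of $\At$ as tests. Write $\GS(e)$ for
the value of $e$ under the interpretation
\[
\GS(t)=\{\,\alpha\mid\alpha\models t\,\},\qquad
\GS(p)=\{\,\alpha p\beta\mid\beta\models c_{\alpha p}\,\}.
\]
By the definitions of $\At$ and $c_{\alpha p}$, this interpretation satisfies
$\Gamma$. We call it the \emph{string model}. It is the semantics
of~\cite[Section~6.1]{ABM}.\footnote{Two conventions are left implicit
in~\cite{ABM}: modulo $\Gamma$, the power $L^0$ is $\At$, and the procedure
compares expressions only at atoms of $\At$. Both are necessary, as the
equations $0^*=1$ and $t=0$ show for $\Gamma=\{t\le0\}$.}

\section{Deciding Equivalence Modulo Assumptions}

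This section proves an expansion identity and a finiteness lemma, and deduces
that the procedure decides equality in the string model. Both ideas are
classical. The expansion goes back to Brzozowski~\cite{Brz}, and the finiteness
argument to Mirkin~\cite{Mirkin} and Antimirov~\cite{Ant}. For derivatives in
KAT see also~\cite{Kozen08,Pous}.

\subsection{Partial Derivatives}

The truth value $\Ea(e)\in\{0,1\}$ and the finite set $\del(e)$ of
\emph{partial derivatives}, written $\del^\Gamma(e)$ in~\cite{ABM}, are defined
by the following table.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|l|l}
g&\Ea(g)&\del(g)\\\hline
b&1\text{ iff }\alpha\models b&\emptyset\\
q\in\Sigma&0&\{c_{\alpha p}\}\text{ if }q=p,\text{ and }\emptyset\text{ otherwise}\\
e+f&\Ea(e)\vee\Ea(f)&\del(e)\cup\del(f)\\
ef&\Ea(e)\wedge\Ea(f)&\del(e)\cdot f\ \cup\ \{\,f'\in\del(f)\mid\Ea(e)=1\,\}\\
e^*&1&\del(e)\cdot e^*
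\end{array}
\]
Here $X\cdot f=\{xf\mid x\in X\}$, except that $X\cdot0=\emptyset$ and
$X\cdot1=X$. We extend $\Ea$ to sets of expressions by disjunction, and $\del$
and $\GS$ by union. For $w\in W$, let $\Delta_\varepsilon(e)=\{e\}$ and
$\Delta_{w\alpha p}(e)=\del(\Delta_w(e))$.

We prove the expansion for all models, so that a single induction serves both
the procedure and the completeness proof.

\begin{lemma}\label{lem:expansion}
In every model, every expression $e$ satisfies $e=o(e)+d(e)$, where
\[
o(e)=\sum_\alpha\Ea(e)\,\alpha
\qquad\text{and}\qquad
d(e)=\sum_{\alpha,p}\alpha p\,\del(e).
\]
\end{lemma}

\begin{proof}
We use induction on the expression. By~\eqref{eq:basic}, $o(b)=b$ and
$d(p)=p$, while $d(b)=o(p)=0$. Both $o$ and $d$ preserve sums. For a product,
the table and the orthogonality of atoms give $o(ef)=o(e)o(f)$ and
$d(ef)=d(e)f+o(e)d(f)$. Hence
\[
ef=o(e)f+d(e)f=o(e)o(f)+o(e)d(f)+d(e)f=o(ef)+d(ef).
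\]
For a star, let $z=o(e^*)+d(e^*)=1+d(e)e^*$. Since $d(e)\le e$, we have
$z\le e^*$. Since $o(e)\le1$, we then have
$ez=o(e)z+d(e)z\le z+d(e)e^*=z$. So $e^*\le e^*z\le z$ by~\eqref{L}.
\end{proof}

\begin{corollary}\label{cor:member}
For all $w\in W$ and $\alpha\in\At$, we have $w\alpha\in\GS(e)$ iff
$\Ea(\Delta_w(e))=1$.
\end{corollary}

\begin{proof}
Each member of $\del(e)$ is $c_{\alpha p}$ multiplied on the right by zero or
more factors. So every $y\in\GS(\del(e))$ begins with an atom satisfying
$c_{\alpha p}$, and
$\GS(\alpha p)\diamond\GS(\del(e))=\{\alpha py\mid y\in\GS(\del(e))\}$. In the
string model, Lemma~\ref{lem:expansion} therefore says that
\[
\alpha\in\GS(e)\iff\Ea(e)=1,\qquad
\alpha py\in\GS(e)\iff y\in\GS(\del(e)).
\]
Both equivalences extend to sets of expressions. Apply the second once for
each letter of $w$, and then the first.
\end{proof}

\begin{lemma}\label{lem:finite}
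For every expression $e$, there are finitely many sets $\Delta_w(e)$, $w\in W$.
\end{lemma}

\begin{proof}
It suffices to show that $D(e)=\bigcup_{w\ne\varepsilon}\Delta_w(e)$ is finite.
This follows by induction from $D(b)=\emptyset$,
$D(p)=\{c_{\alpha p}\mid\alpha\in\At\}$ and
\[
D(e+f)\subseteq D(e)\cup D(f),\qquad
D(ef)\subseteq D(e)\cdot f\cup D(f),\qquad
D(e^*)\subseteq D(e)\cdot e^*.
\]
These inclusions hold because each right-hand side contains the one-letter
derivatives of the expression on the left and is closed under every $\del$.
For the closure, use $\del(X\cdot g)\subseteq\del(X)\cdot g\cup\del(g)$.
\end{proof}

\subsection{The Decision Procedure}

The procedure of~\cite{ABM} works on pairs of sets of expressions. It keeps a
set $S$ of pending pairs and a set $H$ of processed pairs. On input $e,f$ it
starts with $S=\{(\{e\},\{f\})\}$ and $H=\emptyset$, and repeats the following
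steps.
\begin{enumerate}
\item If $S$ is empty, return $\mathsf{True}$. Otherwise move any pair $(X,Y)$
from $S$ to $H$.
\item If $\Ea(X)\ne\Ea(Y)$ for some $\alpha\in\At$, return $\mathsf{False}$.
\item Add to $S$ every pair $(\del(X),\del(Y))$ that is not in
$H\cup\{(\emptyset,\emptyset)\}$.
\end{enumerate}
This is $\eqv$ with its tail recursion written as a loop. (In~\cite{ABM} the
sets $\del(X)$ are computed for all $\alpha p$ at once, by the clauses above
with each derivative tagged by its letter.) If $\Gamma=\emptyset$, then $\At$
contains all atoms, every $c_{\alpha p}$ is $1$, and we obtain the procedure
$\mathsf{equiv}$ for plain KAT.

\subsection{Termination and Correctness}

\begin{proposition}\label{prop:procedure}
On input $e,f$, the procedure $\eqv$ terminates. It returns $\mathsf{True}$
iff $\GS(e)=\GS(f)$.
\end{proposition}

\begin{proof}
Every pair that enters $S$ has the form $P_w=(\Delta_w(e),\Delta_w(f))$, and
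there are finitely many of these by Lemma~\ref{lem:finite}. The sets $S$ and
$H$ stay disjoint, so each round enlarges $H$, and the procedure terminates.

By Corollary~\ref{cor:member}, $\GS(e)=\GS(f)$ iff every $P_w$ passes the test
in step~2. If the answer is $\mathsf{False}$, some $P_w$ has failed it. If the
answer is $\mathsf{True}$, the final set $H\cup\{(\emptyset,\emptyset)\}$
contains $P_\varepsilon$ and is closed under derivatives. It therefore contains
every $P_w$, and all its members pass the test.
\end{proof}

\section{Deciding Hoare Logic}

It remains to show that an inclusion $\GS(e)\subseteq\GS(f)$ forces $e\le f$ in
every model. The derivative $\Delta_w(f)$ describes what may follow the prefix
$w$ in $f$. We construct a companion element $r_w$ that stands for all the
prefixes leading to this derivative.

\subsection{A Closure Lemma}

The next lemma is the part of the classical solution of linear
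systems~\cite{Conway,Kozen94} that we need; compare
\cite[Proposition~3.7]{PRW}. One may think of $r_{ij}$ as the sum of all paths
from $i$ to $j$. The proof is the familiar update of a transitive closure when
one edge is inserted.

\begin{lemma}\label{lem:closure}
Let $K$ be a Kleene algebra. Consider a finite directed multigraph with an
element $v_i\in K$ at each vertex $i$ and with edges labelled in $K$, such that
$av_k\le v_j$ for every edge $j\xrightarrow{a}k$. Then there are elements
$r_{ij}\in K$ such that, for all vertices $i,j$,
\[
\text{\textup{(i)} } 1\le r_{ii},\qquad
\text{\textup{(ii)} } r_{ij}\,a\le r_{ik}\text{ for every edge }j\xrightarrow{a}k,\qquad
\text{\textup{(iii)} } r_{ij}v_j\le v_i.
\]
\end{lemma}

\begin{proof}
We use induction on the number of edges. With no edges, take $r_{ii}=1$ and
$r_{ij}=0$ for $i\ne j$. Given $r$ and a further edge $m\xrightarrow{a}n$, put
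\[
z=(r_{nm}a)^*,\qquad r'_{ij}=r_{ij}+r_{im}\,a\,z\,r_{nj}.
\]
Property~(i) is inherited. So is~(ii) for the old edges, by applying it to the
last factor of each summand. For the new edge,
\[
r'_{im}a=r_{im}a\,(1+z\,r_{nm}a)\le r_{im}az\le r_{im}az\,r_{nn}\le r'_{in}.
\]
Finally, $r_{nm}av_n\le r_{nm}v_m\le v_n$, so $zv_n\le v_n$ by~\eqref{L}. Hence
\[
r_{im}az\,r_{nj}v_j\le r_{im}az\,v_n\le r_{im}av_n\le r_{im}v_m\le v_i,
\]
which gives~(iii) for $r'$.
\end{proof}

\subsection{Completeness Modulo a Set of Assumptions}

\begin{proposition}\label{prop:complete}
If $\GS(e)\subseteq\GS(f)$, then $e\le f$ in every model.
\end{proposition}

\begin{proof}
Fix a model. By Lemma~\ref{lem:expansion}, every finite set $X$ of expressions
satisfies
\begin{equation}\label{eq:step}
\alpha p\,\del(X)\le X\qquad\text{and}\qquad\Ea(X)\,\alpha\le X.
\end{equation}
Take the graph whose vertices are the sets $X=\Delta_w(f)$, with $v_X$ the
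value of $X$ and with edges $X\xrightarrow{\alpha p}\del(X)$. It is finite by
Lemma~\ref{lem:finite}, so Lemma~\ref{lem:closure} applies. The elements
$r_w=r_{\{f\},\Delta_w(f)}$, for $w\in W$, take finitely many values and
satisfy
\begin{equation}\label{eq:r}
1\le r_\varepsilon,\qquad
r_w\,\alpha p\le r_{w\alpha p},\qquad
r_w\,\Delta_w(f)\le f.
\end{equation}
For any set $L$ of guarded strings modulo $\Gamma$, define
\[
\rho(L)=\sum_{w\alpha\in L}r_w\,\alpha .
\]
Even when $L$ is infinite, this sum has only finitely many distinct terms, so
it is an element of the model. The map $\rho$ is monotone and sends unions to
sums. We claim that, for every expression $g$ and every $L$,
\begin{equation}\label{eq:claim}
\rho(L)\,g\le\rho\bigl(L\diamond\GS(g)\bigr).
\end{equation}
The proof is by induction on $g$.
\begin{itemize}
\item Let $g=b$ and $w\alpha\in L$. If $\alpha\models b$, then
$r_w\alpha b=r_w\alpha$ and $w\alpha\in L\diamond\GS(b)$. Otherwise
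$r_w\alpha b=0$.
\item Let $g=p$ and $w\alpha\in L$. By~\eqref{eq:basic} and~\eqref{eq:r},
\[
r_w\alpha p=r_w\alpha p\,c_{\alpha p}\le\sum_{\beta\models c_{\alpha p}}r_{w\alpha p}\,\beta,
\]
and each of the strings $w\alpha p\beta$ with $\beta\models c_{\alpha p}$ lies
in $L\diamond\GS(p)$.
\item For $g=g_1+g_2$, add the two induction hypotheses.
\item For $g=g_1g_2$, we have
$\rho(L)g_1g_2\le\rho(L\diamond\GS(g_1))\,g_2\le\rho(L\diamond\GS(g_1)\diamond\GS(g_2))$.
\item For $g=h^*$, let $M=L\diamond\GS(h)^*$. Then $L\subseteq M$ and
$M\diamond\GS(h)\subseteq M$. The induction hypothesis, applied to $M$, gives
$\rho(M)h\le\rho(M)$. By~\eqref{R}, $\rho(L)h^*\le\rho(M)h^*\le\rho(M)$.
\end{itemize}
This proves~\eqref{eq:claim}.

If $w\alpha\in\GS(f)$, then $\alpha\le\Delta_w(f)$ by
Corollary~\ref{cor:member} and~\eqref{eq:step}, so $r_w\alpha\le f$
by~\eqref{eq:r}. Thus $\rho(\GS(f))\le f$. Also
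$\rho(\At)=r_\varepsilon\sum_\alpha\alpha\ge1$. Taking $L=\At$
in~\eqref{eq:claim}, we conclude that
\[
e\le\rho(\At)\,e\le\rho(\GS(e))\le\rho(\GS(f))\le f.\qedhere
\]
\end{proof}

We can now state the result of~\cite{ABM} in full.

\begin{theorem}
Let $\Gamma$ be a finite set of assumptions $bp\overline{b'}=0$ and $c\le c'$,
with $p\in\Sigma$ and $b,b',c,c'$ Boolean. For all KAT expressions $e$ and $f$,
the procedure $\eqv$ terminates on input $e,f$, and
\[
\eqv\text{ returns }\mathsf{True}
\iff\GS(e)=\GS(f)
\iff\mathsf{KAT},\Gamma\vdash e=f.
\]
\end{theorem}

\begin{proof}
Termination and the first equivalence are Proposition~\ref{prop:procedure}. If
$\GS(e)=\GS(f)$, then Proposition~\ref{prop:complete}, applied in both
directions, gives $e=f$ in every model. Conversely, a derivable equation holds
in the string model.
\end{proof}

A propositional Hoare triple $\{b\}P\{c\}$ is encoded as $be\overline c=0$,
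where $e$ encodes the program $P$~\cite{Kozen00}. The assumptions generated
from an annotated program in~\cite[Section~5.1]{ABM} have the form required
here. Running $\eqv$ on $be\overline c$ and $0$ therefore decides whether the
triple follows from them in KAT.

\section{Conclusion}

The expansion identity and the finiteness of derivatives justify the decision
procedure. With one closure lemma and one further induction, they also give
completeness. Only the right-hand side of $e\le f$ is turned into an automaton,
and no two automata are compared inside the algebra. Finiteness makes $\rho$
well defined on arbitrary sets of strings, so no continuity of the star is
needed. When there are no primitive tests and no assumptions, the only atom is
$1$, and the same argument proves Kozen's completeness theorem for KA.

\end{document}
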